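# Graph-guided Bayesian Shrinkage without Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov random field priors for structured variable selection undergo phase transitions, which makes them hard to tune and to simulate. Chang, Kundu and Long proposed instead to smooth log-shrinkage parameters through a graph Laplacian with random edge weights. Their prior is a Student-*t* field that is generally not log-concave, and their theory requires the edge weights to vanish. We analyse it on every graph and at every coupling strength. It satisfies the Poincaré inequality of the independent Gaussian prior with exactly the same constant, and it has no phase transition. Its data augmentation sampler has a spectral gap bounded below uniformly over graphs. For shape parameter $a>5/2$ the worst-case convergence rate is exactly $1/(2a-2)$, and for $a\le 1/2$ we characterize when strong coupling slows the sampler. The two dimension-free bounds extend to all centred products of Student-*t* experts. Finally, we prove that under strong coupling the posterior exploits the graph for any design, while under weak coupling a bounded-degree graph does not lower the detection threshold.

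*Keywords:* data augmentation; graph Laplacian prior; phase transition; Poincaré inequality; posterior contraction; structured high-dimensional variable selection.

## 1. Introduction

Genomic regressions involve far more genes than subjects, and pathway databases supply a graph on those genes. The standard Bayesian way to use such a graph is a Markov random field (MRF) prior on inclusion indicators (Li and Zhang, 2010; Stingo et al., 2011). Its well-known weakness is the phase transition: near certain hyperparameter values, a tiny change moves the prior from sparse models to very large ones. Variational approximations also deteriorate there (Ročková and George, 2014).

Chang, Kundu and Long (2016), hereafter CKL, proposed a continuous alternative. Each coefficient has its own shrinkage parameter. The logarithms of these parameters are coupled by a graph Laplacian with random edge weights, adapting a device of Liu et al. (2014). The construction remains in use (Hu et al., 2026), and Zhang et al. (2024) advocate a related prior because it is thought to escape the phase transition.

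To our knowledge, neither the absence of a transition nor a statistical gain from the graph has been proved for the CKL prior. The oracle theorems of CKL assume that the edge weights tend to zero, so the graph disappears from the analysis. The question is not routine. The interaction is non-convex, and replacing the gamma law of the weights by a two-point law produces phase coexistence in a closely related model (Biskup and Kotecký, 2007). General mixing bounds for Gibbs samplers rely on weak interactions or on log-concavity (Ascolani et al., 2024), and neither is available here.

We show that the CKL prior has no phase transition on any graph, however strong the coupling. We obtain its exact Poincaré constant and a dimension-free convergence rate for its Gibbs sampler, which is sharp for $a>5/2$. The proofs allow arbitrary linear forms in place of edge differences. They therefore also cover products of Student-*t* experts (Welling et al., 2002) and Cauchy difference priors (Markkanen et al., 2019). Fast mixing of this sampler for such image priors has been observed empirically (Schmidt et al., 2010; Kuric et al., 2025). We then determine how strong the coupling must be for the posterior to benefit from the graph.

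Our starting point is borrowed: the log-determinant of a Laplacian is convex in the logarithms of its weights. This was used by Spencer and Zirnbauer (2004), and by Brydges and Spencer (2012) to bound moments of non-convex gradient fields, which is the closest earlier work. Barthe (1998) uses the same convexity for general vectors. Other results on non-convex gradient fields include perturbative ones (Cotar et al., 2009) and bounds on the size of the field (Sellke, 2024). Barthe and Klartag (2020) use Gaussian mixtures to study spectral gaps. The new ingredient here is a lower bound on the Hessian of the log-determinant that exactly matches the slack in the Gaussian Poincaré inequality.

Section 2 describes the prior and its sampler, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Model Specification

We write $\|\cdot\|$ for the Euclidean norm, and $|\cdot|$ for the determinant of a matrix or the size of a set. Let $\mathcal G=\langle V,E\rangle$ be a graph on $V=\{1,\dots,p\}$. For an edge $e=(j,k)$, let $w_e$ be the difference of the $j$-th and $k$-th coordinate vectors.

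Consider the model $y=X\beta+\sigma\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$ and $\sigma$ known. Given $\alpha$, the $\beta_j$ are independent Laplace variables with rates $e^{\alpha_j}/\sigma$. The CKL prior is

$$
\alpha\mid\omega\sim\mathcal N(\mu,\nu\Omega^{-1}),\qquad \Omega=I+\sum_{e\in E}\omega_ew_ew_e',\qquad \pi(\omega)\propto|\Omega|^{-1/2}\prod_{e\in E}\omega_e^{a-1}e^{-b\omega_e},
$$

where $a,b,\nu>0$. Put $z=(\mu-\alpha)/\sqrt\nu$ and $t_e=w_e'z$. Integrating out $\omega$ gives

$$
\pi(z)\propto e^{-\|z\|^2/2}\prod_{e\in E}(b+t_e^2/2)^{-a}. \tag{1}
$$

The second derivative of the edge potential $a\log(b+t^2/2)$ reaches $-a/(8b)$, so (1) can be arbitrarily far from log-concave.

The log-weights $u_e=\log\omega_e$ have density proportional to $e^{-\Phi(u)}$, where

$$
\Phi(u)=\sum_e(be^{u_e}-au_e)+\tfrac12\log|\Omega|.
$$

Define $v_e=\omega_e^{1/2}\Omega^{-1/2}w_e$, and for $x\in\mathbb R^E$ let $M_x=\sum_ex_ev_ev_e'$.

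**Proposition 1.** *For all $u$ and $x$, we have $\operatorname{tr}(M_x^2)\le\sum_ex_e^2\|v_e\|^2$ and*

$$
x'\nabla^2\Phi(u)\,x\ \ge\ b\sum_e\omega_ex_e^2+\tfrac12\operatorname{tr}(M_x^2\Omega^{-1}). \tag{2}
$$

### 2.2. Gibbs Sampler

The data augmentation sampler for (1) alternates two steps.

- Draw $\omega_e\mid z\sim\mathrm{Gamma}(a,\ b+t_e^2/2)$ independently over edges, where the second parameter is the rate.
- Draw $z\mid\omega\sim\mathcal N(0,\Omega^{-1})$.

The first is the stochastic form of the E-step of CKL, and the second needs one sparse linear solve. The norm of the transition operator on mean-zero functions in $L^2(\pi)$ is

$$
\rho=\sup_f\frac{\operatorname{Var}\,\mathbb E\{f(z)\mid\omega\}}{\operatorname{Var}f(z)}.
$$

This is the squared maximal correlation of $z$ and $\omega$, so it is unchanged when their roles are exchanged (Liu et al., 1994). In stationarity, every lag-$k$ autocorrelation of the $z$-chain is at most $\rho^k$.

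### 2.3. Role of the Hyperparameters $a$ and $b$

A small $b$ invites weights of order $1/b$, which fuse the shrinkage parameters of neighbours. The determinant penalizes each degree of freedom removed by fusion, and $a$ decides the balance. For $A\subset E$, let $\operatorname{rk}(A)$ be the largest number of edges in a forest contained in $A$. We will show that, as $b\to0$, the fused edges minimize

$$
h(A)=\tfrac12\operatorname{rk}(A)-a|A|. \tag{3}
$$

## 3. Theoretical Properties

### 3.1. Bounds Valid on Every Graph

The first two theorems make no assumption on the graph or the hyperparameters.

**Theorem 1.** *Every locally Lipschitz, square-integrable function $f$ satisfies*

$$
\operatorname{Var}f(\alpha)\le\nu\,\mathbb E\|\nabla f(\alpha)\|^2 .
$$

*Equality holds for $f(\alpha)=\sum_j\alpha_j$.*

To state the second, let $\gamma=\max(b,\gamma_a)$, where

$$
\gamma_a=2\max_{0\le s\le1}s\left(a-\tfrac12-s\right)=
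\begin{cases}0,&a\le1/2,\\ (2a-1)^2/8,&1/2\le a\le5/2,\\ 2a-3,&a\ge5/2.\end{cases}
$$

**Theorem 2.** *The Gibbs sampler satisfies $\rho\le1/(1+\gamma)$. For $a>5/2$, the supremum of $\rho$ over all graphs and all $b>0$ equals $1/(2a-2)$. It is approached on a single edge as $b\to0$.*

CKL recommend $a=4$. At that value $\rho\le1/6$, whatever the number of genes, the degrees of the hubs or the value of $b$.

The absence of a phase transition can now be made precise. Let $g$ be continuously differentiable with $|g'|\le1$, and put $\bar g=p^{-1}\sum_jg(\alpha_j)$. When $g$ is a smoothed indicator of weak shrinkage, $\bar g$ is the proportion of variables in the model. Let $\psi_1$ be the trigamma function.

**Corollary 1.** *The following statements hold.*

*(a) $\operatorname{Var}\bar g\le\nu/p$.*

*(b) $\mathbb E\bar g$ is 1-Lipschitz in $\sqrt\nu$, and in $\mu$ for the maximum norm. Moreover,*

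$$
\left|\frac{\partial\,\mathbb E\bar g}{\partial\log b}\right|\le\frac32\sqrt\nu,\qquad
\left|\frac{\partial\,\mathbb E\bar g}{\partial a}\right|\le\left\{\frac{\nu\,\psi_1(a)\,|E|}{\gamma\,p}\right\}^{1/2}.
$$

*(c) If the maximum degree is $D$ and the vertices $j,k$ are at distance $d$, then*

$$
|\operatorname{Cov}\{g(\alpha_j),g(\alpha_k)\}|\le\nu\left\{e^{-d/2}+e^{-bd/(4eaD)}\right\}.
$$

Part (a) excludes phase coexistence and critical fluctuations of the model size. Part (b) excludes jumps in the limit $p\to\infty$, and only its last bound involves the graph, through the average degree. For an Ising prior at coexistence, by contrast, the included proportion has variance of order one and its limiting mean jumps.

**Remark 1.** The inequality in Theorem 1 and the bound $\rho\le1/(1+\gamma_a)$ hold, with the same proofs, for arbitrary nonzero vectors $w_e$ and edge-specific parameters $a_e\ge a$, $b_e>0$. The second proof uses only $\sum_ev_ev_e'\preceq I$. It therefore also applies without the Gaussian factor in (1), provided $a>1/2$ and the $w_e$ span $\mathbb R^p$. In particular, $\rho\le8/9$ for every such product of Cauchy factors ($a=1$).

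**Remark 2.** In Theorem 1, $be^u-au$ may be replaced by any smooth function with positive second derivative for which the prior is proper. This covers Laplace and horseshoe factors.

**Remark 3.** Learning $b$ or the graph from data requires the normalizing constant $\zeta(b)$, the standard Gaussian expectation of $\prod_e\{1+t_e^2/(2b)\}^{-a}$. Rescaling $z$ gives $\zeta(\infty)=1$ and $d\log\zeta/d\log b=(p-\mathbb E\|z\|^2)/2$. Theorem 1 gives $\operatorname{Var}\|z\|^2\le4p$. By Theorem 2, a stationary run of length $N$ estimates this derivative with variance at most $p(1+2/\gamma)/N$.

### 3.2. Strong Coupling for Fixed $p$

For $a\le1/2$, the bound in Theorem 2 degenerates as $b\to0$. The next result describes what happens in that limit.

**Theorem 3.** *Fix $a>0$ and a graph with at least one edge, and let $b\to0$.*

*(a) If (3) has a unique minimizer $A^*$, then $1-\rho$ stays bounded away from zero. Moreover, $\log(b\omega_e)=O_p(1)$ for $e\in A^*$ and $\log\omega_e=O_p(1)$ for $e\notin A^*$.*

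*(b) Otherwise, $1-\rho=\Theta\{(\log b)^{-2}\}$.*

**Remark 4.** If $a>1/2$, then $A^*=E$. If $1/(2a)$ exceeds the fractional arboricity $\max_{A\ne\emptyset}|A|/\operatorname{rk}(A)$, then $A^*=\emptyset$, and no choice of $b$ makes the coupling strong. Case (b) occurs for the complete graph on $k$ vertices at $a=1/k$. Taking $k=2$ shows that the threshold $1/2$ in Theorem 2 cannot be lowered.

### 3.3. Posterior Contraction for Diverging $p$

Let $\beta_0$ be the true coefficient vector, $L=\log p$ and $\theta=\sqrt n\,\beta/\sigma$. To allow for mis-specification, the working graph $H$ is drawn from a hyperprior $\varpi$, which may be a point mass. Let $\mathcal C(j)$ be the component of $j$ in $H$, and let $\partial_HT$ be the set of edges leaving $T\subset V$. Define

$$
m_j=1+\frac{L}{|\mathcal C(j)|},\qquad c_H(T)=\sum_{j\in T}m_j+L\,|\partial_HT|.
$$

We use the following conditions.

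- (A1) Every column of $X$ has squared norm at most $n$.
- (A2) $a\ge1$ is fixed, and $b=p^{-\kappa}$ for a fixed $\kappa\ge30$.
- (A3) $\nu=L^2$ and $\mu_j=\frac12\log n+12L\sqrt{m_j}$.
- (A4) $\sum_H\varpi(H)^{1/2}\le3$.

Condition (A1) is a normalization, and no eigenvalue or orthogonality condition is imposed. Condition (A2) makes the coupling strong. Condition (A3) gives extra shrinkage to small components, and it yields a common $\mu_j$ when $H$ is connected. The constants are not optimized.

**Theorem 4.** *Assume (A1)–(A4). Take any graph $H$ and any $\beta^*$ supported in a nonempty set $T$, and put*

$$
\ell=\log\left(e+\frac{\|\theta^*\|_1}{|T|}\right),\qquad
r=\frac{\|X(\beta^*-\beta_0)\|^2}{\sigma^2}+|T|\ell+c_H(T)+\log\frac1{\varpi(H)} .
$$

*If $\ell\le L^2$ and $r\le p$, then for a constant $C$ depending only on $a$ and $\kappa$,*

$$
\mathbb E_{\beta_0}\Pi\left\{\|X(\beta-\beta_0)\|^2>C\sigma^2r\mid y\right\}\le Ce^{-r}.
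$$

**Remark 5.** Let $\mathcal G$ be connected, and form $H$ by isolating each vertex independently with probability $p^{-2}$. Then (A4) holds. If $\beta_0$ has support $S$ of size $s$, isolating either no vertex or all of $S$ gives

$$
r\lesssim s\ell+\min(|\partial_{\mathcal G}S|,\ s)\log p .
$$

With an informative graph, $\log p$ is paid only on the boundary of the support. With an arbitrary graph and $\ell\lesssim\log p$, we recover the usual rate $s\log p$ (Castillo et al., 2015). Structured rates are known for combinatorial penalties (Huang et al., 2011) and model selection priors (Gao et al., 2020). Theorem 4 shows that smoothing continuous shrinkage parameters also produces them.

The polynomially small $b$ in (A2) is needed. Consider the following conditions as $p\to\infty$.

- (B1) $X'X=nI_p$, and the working graph is nonrandom with bounded degree.
- (B2) $a$ is fixed and $b\ge p^{-o(1)}$.
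- (B3) The $\mu_j$ have a common value of at least $\frac12\log n$, and $\nu$ is arbitrary.
- (B4) When $\beta_0=0$, $\mathbb E\,\Pi(\|\theta\|^2>p^\delta\mid y)\to0$ for every $\delta>0$.

Condition (B2) includes the default $a=4$, $b=1$ of CKL. Condition (B4) asks only that the posterior not overfit pure noise.

**Theorem 5.** *Assume (B1)–(B4) and fix $\eta\in(0,1)$. Then $\mathbb E_{\beta_0}\Pi(|\theta_j|>1\mid y)\to0$, uniformly over all $\beta_0$ and $j$ with $|\theta_{0j}|\le(1-\eta)\sqrt{2\log p}$.*

**Remark 6.** On a path with an orthogonal design, let $s\le\sqrt p$ consecutive coordinates have $|\theta_{0j}|=\sqrt{\log p}$, and let the rest be zero. Under (B1)–(B4), the posterior squared error for $\theta$ is at least of order $s\log p$. Under (A1)–(A3), with the path as working graph, it is $O(s\log\log p+\log p)$.

## 4. Discussion

On a bounded-degree graph, the CKL prior lowers the detection threshold only when its edge weights are polynomially large. This is the opposite of the regime covered by earlier theory. Theorems 1 and 2 show that, for $a>1/2$, such weights can be used without creating a phase transition or slowing the sampler for the prior.

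Several limits should be kept in mind. Theorems 1–3 concern the prior. The likelihood destroys the centring on which their proofs rest, and we make no claim about the mixing of posterior samplers. Theorem 2 bounds the relaxation time, while burn-in also depends on the starting law. Theorem 4 treats $\sigma$ as known and contains the factor $\ell$, which grows logarithmically with the signal size. Efficient posterior computation under (A2) is the main problem left open.

## Appendix

We use three classical facts about a smooth probability density proportional to $e^{-\Phi}$ on Euclidean space. Its Poincaré constant $C_P$ is the least constant with $\operatorname{Var}F\le C_P\mathbb E\|\nabla F\|^2$ for all smooth $F$.

- (F1) If $\nabla^2\Phi\succ0$, then $\operatorname{Var}F\le\mathbb E\{\nabla F'(\nabla^2\Phi)^{-1}\nabla F\}$ (Brascamp and Lieb, 1976).
- (F2) If $c>0$ and $\mathbb E\{\sum_{i,j}(\partial_i\partial_j\phi)^2+\nabla\phi'\nabla^2\Phi\,\nabla\phi\}\ge c\,\mathbb E\|\nabla\phi\|^2$ for all smooth compactly supported $\phi$, then $C_P\le1/c$ (Bakry et al., 2014, Section 4.8).
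- (F3) If $\Phi$ is convex, then $C_P$ is at most a universal constant times the trace of the covariance matrix (Bobkov, 1999).

### Proof of Proposition 1

By definition, $\sum_ev_ev_e'=I-\Omega^{-1}$. Differentiating $\log|\Omega|$ twice in the direction $x$ gives $\sum_ex_e^2\|v_e\|^2-\operatorname{tr}(M_x^2)$. Expanding the squares,

$$
0\le\sum_e\|M_xv_e-x_ev_e\|^2=\operatorname{tr}\{M_x^2(I-\Omega^{-1})\}-2\operatorname{tr}(M_x^2)+\sum_ex_e^2\|v_e\|^2 .
$$

Hence $\sum_ex_e^2\|v_e\|^2-\operatorname{tr}(M_x^2)\ge\operatorname{tr}(M_x^2\Omega^{-1})\ge0$, which proves both claims. ∎

We also record that

$$
\partial_e\Phi=b\omega_e-a+\tfrac12\|v_e\|^2,\qquad\|v_e\|^2\le\min(1,2\omega_e). \tag{4}
$$

### Proof of Theorem 1

Given $u$, the vector $\xi=\Omega^{1/2}z$ is standard Gaussian. For a bounded function $f(z)$, define

$$
F(u)=\mathbb E(f\mid u),\qquad Q=\mathbb E\{f(z)(\xi\xi'-I)\mid u\}.
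$$

Let $f=\sum_{k\ge0}f_k$ be the Hermite expansion of $f$ in $\xi$, with $f_k$ of degree $k$.

**Lemma 1.** *We have $f_2=(\xi'Q\xi-\operatorname{tr}Q)/2$, $\operatorname{Var}(f_2\mid u)=\operatorname{tr}(Q^2)/2$ and $x'\nabla F=-\operatorname{tr}(QM_x)/2$.*

*Proof.* The first two formulae follow from $\operatorname{Cov}(\xi'Q_1\xi,\xi'Q_2\xi)=2\operatorname{tr}(Q_1Q_2)$ for symmetric $Q_1,Q_2$. The derivative of $\log\pi(z\mid u)$ in the direction $x$ is $(\operatorname{tr}M_x-\xi'M_x\xi)/2$, which gives the third. ∎

By scaling and approximation, it suffices to prove $\operatorname{Var}f\le\mathbb E\|\nabla_zf\|^2$ for smooth compactly supported $f(z)$. Lemma 1, the Cauchy–Schwarz inequality and (2) give

$$
(x'\nabla F)^2\le\tfrac14\operatorname{tr}(Q^2\Omega)\operatorname{tr}(M_x^2\Omega^{-1})\le\tfrac12\operatorname{tr}(Q^2\Omega)\;x'\nabla^2\Phi\,x .
$$

Taking $x=(\nabla^2\Phi)^{-1}\nabla F$ and applying (F1), we obtain

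$$
\operatorname{Var}F\le\tfrac12\,\mathbb E\operatorname{tr}(Q^2\Omega). \tag{5}
$$

Next, $\nabla_zf=\Omega^{1/2}\nabla_\xi f$, and the gradients of different $f_k$ are orthogonal given $u$. Since $\Omega\succeq I$, for every $k\ge1$ we have

$$
\mathbb E(\|\nabla_zf_k\|^2\mid u)\ge\mathbb E(\|\nabla_\xi f_k\|^2\mid u)=k\operatorname{Var}(f_k\mid u).
$$

At $k=2$ there is a factor of two to spare, a fact also exploited by Cordero-Erausquin et al. (2004). Specifically,

$$
\mathbb E(\|\nabla_zf_2\|^2\mid u)=\operatorname{tr}(Q^2\Omega)\ge\operatorname{Var}(f_2\mid u)+\tfrac12\operatorname{tr}(Q^2\Omega).
$$

Summing over $k$, averaging over $u$ and using (5) gives

$$
\mathbb E\|\nabla_zf\|^2\ge\mathbb E\operatorname{Var}(f\mid u)+\operatorname{Var}F=\operatorname{Var}f .
$$

Finally, $\Omega\mathbf 1=\mathbf 1$ implies $\mathbf 1'z\sim\mathcal N(0,p)$, which gives the case of equality. ∎

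### Proof of Theorem 2

**Lemma 2.** *If $a>1/2$, the law of $u$ has $C_P\le2/\gamma_a$.*

*Proof.* We verify (F2) one coordinate at a time, an idea taken from Helffer (1998). Let $\phi_e=\partial_e\phi$ and $s\in[0,1]$. Integration by parts gives

$$
0\le\mathbb E(\partial_e\phi_e+s\phi_e)^2=\mathbb E(\partial_e\phi_e)^2+\mathbb E\{(s\,\partial_e\Phi+s^2)\phi_e^2\}.
$$

By (4), it follows that

$$
\mathbb E\{(\partial_e\phi_e)^2+b\omega_e\phi_e^2\}\ge\mathbb E\left[\left\{s\left(a-\tfrac12-s\right)+(1-s)b\omega_e\right\}\phi_e^2\right].
$$

For the maximizing $s$, the right side is at least $(\gamma_a/2)\mathbb E\phi_e^2$. By (2), the sum of the left sides over $e$ is at most the left side of (F2). ∎

Let $f(z)$ be bounded; such functions are dense in $L^2(\pi)$. By Lemma 1 and Proposition 1,

$$
(x'\nabla F)^2\le\tfrac14\operatorname{tr}(Q^2)\operatorname{tr}(M_x^2)\le\tfrac12\operatorname{Var}(f\mid u)\sum_ex_e^2\|v_e\|^2 .
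$$

Choosing $x_e=\partial_eF/\|v_e\|^2$ yields

$$
\sum_e\frac{(\partial_eF)^2}{\|v_e\|^2}\le\tfrac12\operatorname{Var}(f\mid u). \tag{6}
$$

As $\|v_e\|\le1$, this implies $\operatorname{Var}F\le(C_P/2)\,\mathbb E\operatorname{Var}(f\mid u)$. By the law of total variance,

$$
\rho\le(1+2/C_P)^{-1}. \tag{7}
$$

Lemma 2 now gives $\rho\le1/(1+\gamma_a)$. Alternatively, (F1), (2), (4) and (6) give

$$
\operatorname{Var}F\le\mathbb E\sum_e\frac{(\partial_eF)^2}{b\omega_e}\le b^{-1}\,\mathbb E\operatorname{Var}(f\mid u),
$$

so $\rho\le1/(1+b)$.

For sharpness, take a single edge and put $x=t_e/\sqrt{2b}$ and $\eta=b\omega_e$. Their joint density is proportional to $\eta^{a-1}e^{-\eta(1+x^2)}e^{-bx^2/2}$. At $b=0$, we have $\eta\sim\mathrm{Gamma}(a-\frac12,1)$ and $x\mid\eta\sim\mathcal N\{0,1/(2\eta)\}$. For $a>5/2$, both $x^2$ and $1/\eta$ are then square-integrable, and

$$
\frac{\mathbb E\operatorname{Var}(x^2\mid\eta)}{\operatorname{Var}\mathbb E(x^2\mid\eta)}=\frac{2\,\mathbb E\eta^{-2}}{\operatorname{Var}(\eta^{-1})}=2a-3 .
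$$

Thus the squared correlation of $x^2$ and $1/\eta$ is $1/(2a-2)$ at $b=0$. By dominated convergence, this is also its limit as $b\to0$. ∎

### Proof of Corollary 1

(a) Apply Theorem 1, noting that $\|\nabla_z\bar g\|^2\le\nu/p$.

(b) The law of $z$ does not depend on $\mu$ or $\nu$, and $\mathbb Ez_j^2\le1$. This gives the Lipschitz claims. In the density of $x=z/\sqrt b$, the parameter $b$ enters only through the factor $e^{-b\|x\|^2/2}$ and the normalization. Therefore

$$
\frac{\partial\,\mathbb E\bar g}{\partial\log b}=\tfrac12\mathbb E(z'\nabla_z\bar g)-\tfrac12\operatorname{Cov}(\bar g,\|z\|^2).
$$

Since $\mathbb E\|z\|^2\le p$ and $\operatorname{Var}\|z\|^2\le4p$, the two terms are at most $\sqrt\nu/2$ and $\sqrt\nu$ in absolute value.

The derivative in $a$ is $-\operatorname{Cov}(\bar g,J)$, where $J=\sum_e\log(b+t_e^2/2)$. Given $z$, the sum $\sum_eu_e$ has mean $-J$ plus a constant and variance $|E|\psi_1(a)$. Hence $\operatorname{Var}J\le\rho\{\operatorname{Var}J+|E|\psi_1(a)\}$. Theorem 2 gives $\operatorname{Var}J\le|E|\psi_1(a)/\gamma$, and the claim follows from (a).

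(c) Let $P_s$ be the Langevin semigroup of (1), and regard $g_j=g(\alpha_j)$ and $g_k=g(\alpha_k)$ as functions of $z$. Then

$$
\operatorname{Cov}(g_j,g_k)=\operatorname{Cov}(g_j,P_{s_0}g_k)+\int_0^{s_0}\mathbb E(\partial_jg_j\;\partial_jP_sg_k)\,ds .
$$

By Theorem 1, the first term is at most $\nu e^{-s_0}$ in absolute value.

The Hessian of $-\log\pi(z)$ is $I$ plus a matrix supported on the edges and the diagonal, with norm at most $K=2aD/b$. Expand the Jacobian of the Langevin flow in iterated integrals of this matrix. Terms of order below $d$ vanish in entry $(k,j)$, so

$$
|\partial_jP_sg_k|\le\sqrt\nu\,e^{-s}\sum_{i\ge d}\frac{(Ks)^i}{i!}\le\sqrt\nu\,e^{-s-d+eKs}.
$$

Taking $s_0=d/(2eK)$ completes the proof. ∎

### Proof of Theorem 3

Constants here may depend on the graph and on $a$. Put $B=\log(1/b)$, $h_*=\min h$ and $A_t=\{e:u_e>t\}$.

By the Cauchy–Binet formula, $|\Omega|$ is a sum over forests $\mathcal F$ of positive constants times $\prod_{e\in\mathcal F}\omega_e$. The greedy algorithm for a maximum-weight forest then gives

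$$
\log|\Omega|=\max_{\mathcal F}\sum_{e\in\mathcal F}u_e+O(1)=\int_0^\infty\operatorname{rk}(A_t)\,dt+O(1).
$$

Using $e^x-ax_+\ge x_+-C$, we deduce that

$$
\Phi(u)\ge\int_0^Bh(A_t)\,dt+a\sum_e(-u_e)_++\sum_e(u_e-B)_+-C. \tag{8}
$$

Also, $\Phi\le Bh_*+C$ on the unit cube around $B\mathbf 1_A$ for every minimizer $A$. The density $q$ of $u$ therefore satisfies $q\le Ce^{Bh_*-\Phi}$.

(a) Uniqueness gives $h(A)-h_*\ge c\,|A\triangle A^*|$. By (8), $q(u)\le C\exp(-c\|u-B\mathbf 1_{A^*}\|_1)$. This proves the statements about $\omega$ and bounds the covariance of $u$. The bound on $\rho$ follows from (F3) and (7).

(b) By (8), $q(u)\le C\exp\{-c\operatorname{dist}(u,[0,B]^E)\}$, so $\mathbb E\|u\|^2\le CB^2$. Then (F3) and (7) give $1-\rho\ge cB^{-2}$.

For the reverse bound, take two minimizers and an edge $e$ belonging to exactly one of them. For one of them, say $A$, the point $x=B\mathbf 1_A$ satisfies $|x_e-\mathbb Eu_e|\ge B/2$. By (8), it also satisfies $q(x)\ge c\sup q$.

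Let $\delta^2=2\operatorname{Var}u_e$. The slab $\mathcal S=\{u:|u_e-\mathbb Eu_e|\le\delta\}$ has probability at least $1/2$. By log-concavity, each slab $\lambda\mathcal S+(1-\lambda)x$ with $\lambda\in[1/2,1]$ has probability at least $c\,2^{-|E|-1}$. These slabs are disjoint when the values of $\lambda$ are spaced $5\delta/B$ apart, which forces $\delta\ge c'B$. Hence

$$
1-\rho\le\frac{\mathbb E\operatorname{Var}(u_e\mid z)}{\operatorname{Var}u_e}=\frac{\psi_1(a)}{\operatorname{Var}u_e}\le CB^{-2}.
$$

This completes the proof. ∎

### Proof of Theorem 4

We follow the prior mass and sieve method of Ghosal et al. (2000). Since $r\le p$, we may assume that $p$ is large by enlarging $C$. Let $Z=X/\sqrt n$. Given $H$ and $z$, the $\theta_j$ are independent Laplace variables with scales $\tau_j$, where

$$
\log\tau_j=L(z_j-12\sqrt{m_j}).
$$

Every component that meets $T$ contributes at least $L$ to $c_H(T)$. In particular, $r\ge L$. Call an edge *broken* if $|t_e|>p^{-2}$.

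**Lemma 3.** *Given $H$, all edges of a set $K$ are broken with probability at most $p^{-12|K|}$.*

*Proof.* The determinant $|\Omega|$ is affine in $\omega_e$. Given the other weights, the density of $\omega_e$ is thus proportional to the $\mathrm{Gamma}(a-\frac12,b)$ density times $\{\omega_e/(1+c\omega_e)\}^{1/2}$, for some $c>0$. This factor is increasing and $a\ge1$, so $\omega_e$ conditionally dominates a $\mathrm{Gamma}(\frac12,b)$ variable. Hence

$$
P(\omega_e\le x\text{ for all }e\in K)\le\{2(bx/\pi)^{1/2}\}^{|K|}.
$$

Given $z$, the weights are independent. By Markov's inequality, each broken edge has $\omega_e\le4ap^4$ with conditional probability at least $1/2$. Taking $x=4ap^4$, the probability in the lemma is at most $(5p^2\sqrt{ab})^{|K|}\le p^{-12|K|}$. ∎

**Lemma 4.** *For each $R>0$ there is a family $\mathcal U$ of at most $6e^R$ subsets of $V$, each of size at most $R/3$, such that*

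$$
\Pi(\|\theta_{U^c}\|_1>1\text{ for all }U\in\mathcal U)\le6e^{-R}+2^pe^{-p^6/2}.
$$

*Proof.* Delete the broken edges of $H$. Let $U(z)$ be the union of the resulting components that contain a vertex with $z_j>6\sqrt{m_j}$. Within each resulting component, $m_j$ is constant and $z_j$ varies by at most $1/p$. So $z_j\ge5\sqrt{m_j}$ throughout $U(z)$, and every edge leaving $U(z)$ is broken.

The vector $z$ is a mixture of centred Gaussians with covariances at most $I$. A Gaussian tail bound for $\sum_{j\in U}\sqrt{m_j}z_j$, together with Lemma 3, gives

$$
P\{U(z)=U\mid H\}\le\min\left(e^{-12\sum_{j\in U}m_j},\ p^{-12|\partial_HU|}\right)\le e^{-6c_H(U)}.
$$

Within a component of $H$, a set is determined by its edge boundary up to complementation. Multiplying over components,

$$
\sum_Ue^{-3c_H(U)}\le(1+p^{-3})^p(1+2p^{-3})^{p^2/2}\le2 .
$$

Put $k(H,U)=3c_H(U)+\frac12\log\{1/\varpi(H)\}$. The pair $(H,U)$ has prior probability at most $e^{-2k(H,U)}$, and $\sum e^{-k(H,U)}\le6$ by (A4). Let $\mathcal U$ consist of the sets with $k(H,U)\le R$ for some $H$. It satisfies the two size bounds, and $P\{U(z)\notin\mathcal U\}\le6e^{-R}$.

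Outside $U(z)$ we have $\tau_j\le p^{-6}$. A Chernoff bound gives $P(\|\theta_{U(z)^c}\|_1>1)\le2^pe^{-p^6/2}$. ∎

**Lemma 5.** $\Pi\{\|Z(\theta-\theta_0)\|\le3\sqrt r\}\ge e^{-Cr}$.

*Proof.* Condition on the graph $H$ in the theorem, at a cost $\varpi(H)\ge e^{-r}$. By (1), the component means $\bar z_{\mathcal C}$ are independent $\mathcal N(0,1/|\mathcal C|)$ variables, independent of the edge differences. Consider the event that

- no edge is broken;
- $|\bar z_{\mathcal C}|\le1/p$ for each component meeting $T$;
- $\bar z_{\mathcal C}\le5(1+L/|\mathcal C|)^{1/2}$ for every other component.

At most $c_H(T)/L$ components meet $T$, and each satisfies its requirement with probability at least $p^{-2}$. Each other requirement, for a single edge or component, fails with probability at most $p^{-12}$. The event thus has probability at least $e^{-2c_H(T)}/2$. On it, $|z_j|\le2/p\le1/L$ for $j\in T$, and $\tau_j\le p^{-6}$ for all $j$.

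Translate this event by $d_j=12\sqrt{m_j}+(\ell+1)/L$ in each coordinate $j\in T$. Afterwards $\log\tau_j\in[\ell,\ell+2]$ on $T$. Only the edge differences in $\partial_HT$ change. Since $(d_j+1)^2\le C(m_j+\ell)\le C'L^2$, the density (1) is multiplied by at least

$$
\exp\left\{-\tfrac12\sum_{j\in T}(d_j+1)^2\right\}\left(1+C'L^2/b\right)^{-a|\partial_HT|}\ge e^{-Cr}.
$$

For $z$ in the translated event, the law of $\theta_T$ is at least $e^{-|T|(\ell+3)}$ times the uniform law on $\theta_T^*+[-1,1]^T$. Under that uniform law, $\mathbb E\|Z_T(\theta_T-\theta^*_T)\|^2\le|T|/3$, so this squared norm is at most $|T|$ with probability at least $2/3$. Independently, $\|\theta_{T^c}\|_1\le1$ with probability at least $1/2$. When both hold,

$$
\|Z(\theta-\theta_0)\|\le\|Z(\theta^*-\theta_0)\|+|T|^{1/2}+1\le3\sqrt r ,
$$

as required. ∎

To prove the theorem, put $\Delta=Z(\theta-\theta_0)$. The likelihood ratio is $\Lambda=\exp(\varepsilon'\Delta-\|\Delta\|^2/2)$. Let $\bar\Delta$ be the prior mean of $\Delta$ given the event in Lemma 5. Jensen's inequality gives

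$$
\int\Lambda\,d\Pi\ge\exp(-Cr+\varepsilon'\bar\Delta-9r/2).
$$

Since $\|\bar\Delta\|\le3\sqrt r$, this is at least $e^{-C_1r}$ except with probability $e^{-r}$.

Apply Lemma 4 with $R=(C_1+1)r$. Let $\mathcal S$ be the set of $\theta$ with $\|\theta_{U^c}\|_1\le1$ for some $U\in\mathcal U$. As $r\le p$ and $p$ is large,

$$
\mathbb E\int_{\mathcal S^c}\Lambda\,d\Pi=\Pi(\mathcal S^c)\le7e^{-R}.
$$

Let $P_U$ project onto the span of $Z\theta_0$ and the columns of $Z_U$, which has dimension at most $R$. By Gaussian concentration and a union bound, except with probability $8e^{-R}$,

$$
\max_{U\in\mathcal U}\|P_U\varepsilon\|\le3\sqrt R,\qquad\|Z'\varepsilon\|_\infty\le2\sqrt R .
$$

For $\theta\in\mathcal S$, write $\Delta$ as $Z_{U^c}\theta_{U^c}$ plus a vector in the range of $P_U$. If $\|\Delta\|\ge10\sqrt R$, then

$$
\log\Lambda\le3\sqrt R(\|\Delta\|+1)+2\sqrt R-\|\Delta\|^2/2\le-15R .
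$$

Combining these bounds,

$$
\mathbb E\,\Pi(\|\Delta\|^2>100R\mid y)\le e^{-r}+8e^{-R}+e^{C_1r}(7e^{-R}+e^{-15R})\le17e^{-r},
$$

which proves the theorem. ∎

### Proof of Theorem 5

Under (B1), the data reduce to independent observations $Y_j\sim\mathcal N(\theta_j,1)$. Let $D$ bound the degrees.

The function $(b+t^2/2)^{1/2}$ is $2^{-1/2}$-Lipschitz and at least $\sqrt b$. Changing $z_j$ from $0$ to $x$ therefore changes the product over edges in (1) by a factor of at most $(1+|x|/\sqrt{2b})^{2aD}$ in either direction. Let $W$ be the density of $z_j$ given $z_{-j}$, relative to $\mathcal N(0,1)$. By (B2), every fixed Gaussian moment of $W$ and of $1/W$ is at most $p^{o(1)}$, uniformly in $j$ and $z_{-j}$.

For an event concerning $\theta_j$, let $q$ be its prior probability given $z_{-j}$, and let $q_0$ be its probability when $z_j\sim\mathcal N(0,1)$. For each fixed $\epsilon\in(0,1)$, Hölder's inequality gives

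$$
q\le p^{o(1)}q_0^{1-\epsilon},\qquad q_0\le p^{o(1)}q^{1-\epsilon}. \tag{9}
$$

First take the event $\{1/2<|\theta_j|\le1\}$. By (B3), $q_0$ does not depend on $j$. Suppose that $q_0\ge p^{-1+3\delta}$ along a subsequence, for some $\delta>0$. Then (9) gives $q\ge p^{-1+2\delta}$ uniformly, for large $p$.

When $\beta_0=0$, at least $p/2$ indices have $|Y_j|\le1$ with probability tending to one. For each such index, the posterior probability of the event given $(z_{-j},\theta_{-j})$ is at least $e^{-2}q$. The number of indices with $|\theta_j|>1/2$ thus dominates a binomial variable with mean of order $p^{2\delta}$, which contradicts (B4). Hence $q_0\le p^{-1+o(1)}$, and (9) gives $q\le p^{-1+o(1)}$ uniformly.

The prior density of $\theta_j$ given $z_{-j}$ is symmetric and decreasing in $|\theta_j|$. It is therefore at most $q$ on $\{|\theta_j|>1\}$.

Now take the event $\{|\theta_j|\le1\}$. By (B3), the Laplace scale of $\theta_j$ is at most one when $z_j\le0$, so here $q_0\ge(1-e^{-1})/2$. By (9), the conditional prior probability of this event is at least $p^{-o(1)}$.

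Given $z_{-j}$, the posterior of $\theta_j$ depends on the data only through $Y_j$. The last two bounds give

$$
\Pi(|\theta_j|>1\mid y,z_{-j})\le p^{-1+o(1)}\exp\{(|Y_j|+1)^2/2\}.
$$

The right side does not depend on $z_{-j}$. It tends to zero in probability, uniformly over $|\theta_{0j}|\le(1-\eta)\sqrt{2\log p}$. Averaging over $z_{-j}$ and then over $y$ completes the proof. ∎
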